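# A Short Proof of Parametric Continuity for Markov Decision Problems with Markov Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao, Gupta and Haskell showed that the optimal value of a risk-sensitive Markov decision process is jointly continuous in the state and a model parameter, provided that the data and the risk envelopes are continuous. We give an elementary, self-contained proof for finite and infinite horizons, including semicontinuity of the optimal policy. The main step bounds the effect of a small parameter change by the risk of one fixed function. It needs neither compactness of the envelopes nor a limit theorem for varying measures. The same proof works under a weaker hypothesis that does not mention envelopes.

## 1. Introduction

A risk-sensitive Markov decision process (MDP) is specified by its dynamics, its costs and the risk preferences of a decision maker. In applications these are estimated, and they may drift after a policy has been deployed. It is therefore important that a small change in the model have a small effect on the solution. Shao, Gupta and Haskell [14] collect the model data in a parameter $\theta$. Their main theorem [14, Theorem 4.3] states that the optimal value is continuous, and the optimal policy semicontinuous, in the state and $\theta$.

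The difficulty is that $\theta$ moves both the risk measure and the continuation value to which it is applied. The proof in [14] follows the two motions together, through a maximization over an infinite-dimensional set of densities. This leads to our question:

(Q) Is it enough to know how the risk of each *fixed* function varies?

It is. All nearby continuation values differ from the nominal one by at most a single function $w$. Coherence bounds the resulting error by the risk of $w$, and it remains to show that this risk is small at the nominal point alone.

### 1.1. Related Works

For expected costs, parametric continuity was established by Jordan [9] and by Dutta, Majumdar and Sundaram [7]. Ruszczyński [12] introduced Markov risk measures and their dynamic programming equations. Çavuş and Ruszczyński [5, Proposition 5.1] derived lower semicontinuity of the one-step risk from lower hemicontinuity of its envelope.

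The only earlier proof of the present theorem that we know is the one in [14]. It applies Berge's maximum theorem twice, first over envelopes and then over actions. Neufeld, Sester and Šikić [11] likewise use Berge's theorem with compact, continuously varying sets of measures to treat robust MDPs.

The individual devices used here are known:

- Inequality (2.1) is standard; see [3, Lemma 2.3].
- Jamneshan, Kupper and Zapata [8] bound a moving continuation value by a supremum of its neighbors in order to prove upper semicontinuity.
- The series in Appendix B comes from the classical proof that positive functionals on a Banach lattice are continuous. See [13, Proposition 3.1] for the corresponding result on risk measures.
- Lemma 4.1 is a standard fact about support functions, and Lemma 4.3 is Berge's theorem [1, Theorem 17.31] with the classical lexicographic selection.
- The verification of optimality follows Blackwell [4] and Denardo [6].

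The result closest to our Lemma 4.2 is Nendel's characterization of continuity of convex monotone operators in the mixed topology [10, Corollary 2.10]. On Polish spaces the lemma can be deduced from that result together with [13]. Our direct proof uses neither.

### 1.2. Contributions and Outline of this Paper

1. We prove [14, Theorem 4.3] from the coherence axioms, dominated convergence and elementary facts about correspondences. The Bellman equations and the existence of measurable optimal policies are proved along the way.
2. We show that continuity of the envelopes can be replaced by continuity of the risk of each bounded continuous function.
3. The wording of [14] admits, in three places, a reading under which the theorem is false. We fix the readings in Section 3.3 and give counterexamples to the alternatives.

Section 2 sets up the model, Section 3 states the results, and Section 4 proves them from three lemmas. Section 5 contains the examples and Section 6 concludes. The lemmas are proved in Appendices A–C. We do not treat the monotone and Lipschitz variants in [14].

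### 1.3. Notation and Definitions

**Spaces.** We write $C_b(Y)$ for the bounded continuous real functions on $Y$, and $\|\cdot\|_\infty$ for the supremum norm. The set $\mathcal M(\mathcal S)$ of Borel probability measures on $\mathcal S$ carries the topology of setwise convergence; any coarser topology would also do. Fix $p\in(1,\infty)$. For $\mathbb Q\in\mathcal M(\mathcal S)$, the dual $L_p^*(\mathbb Q)$ of $L_p(\mathbb Q)$ carries the weak* topology, with pairing $\langle f,\phi\rangle=\int f\phi\,d\mathbb Q$.

**Ordering.** Vectors in $\mathbb R^k$ are ordered lexicographically. A locally bounded map $\ell$ from a metric space to $\mathbb R^k$ is *lower semicontinuous* if, whenever $y_n\to y$, every cluster point of $\ell(y_n)$ is at least $\ell(y)$. For $k=1$ this is the usual notion.

**Correspondences.** Following [1, Chapter 17], a correspondence $K$ is *upper hemicontinuous* if $\{y:K(y)\subset U\}$ is open for every open $U$. It is *lower hemicontinuous* if $\{y:K(y)\cap U\ne\emptyset\}$ is open for every open $U$, and *continuous* if it is both. For compact-valued correspondences between metric spaces, upper hemicontinuity is equivalent to the following property [1, Theorem 17.20]:

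$$
y_n\to y,\ \ a_n\in K(y_n)\quad\Longrightarrow\quad\text{a subsequence of }(a_n)\text{ converges to a point of }K(y).\tag{1.1}
$$

## 2. Problem Formulation

We use the model of [14]. The state space $\mathcal S$ and the action space $\mathcal A\subset\mathbb R^k$ are Borel subsets of Euclidean spaces, and $\Theta$ is a compact metric space. The admissible actions form nonempty sets $\Gamma(s,\theta)\subset\mathcal A$. Put

$$
\mathcal D=\{x=(s,a,\theta):a\in\Gamma(s,\theta)\}.
$$

At time $t$ the cost is $c_t(x)\ge0$, and the next state has law $q_t(x)$. A problem with finite horizon $T$ has a terminal cost $c_T(s,\theta)\ge0$. An infinite-horizon problem has a discount factor $\gamma(\theta)$ and is *stationary*: its costs, kernels and risk measures do not depend on $t$, and we drop that index.

A *decision rule* is a map $d(s,\theta)\in\Gamma(s,\theta)$ that is Borel in $s$. A *policy* is a sequence $\pi=(\pi_t)$ of decision rules. It is stationary if all the rules coincide.

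### 2.1. Risk-Sensitive Problem

A functional $\sigma:L_p(\mathbb Q)\to\mathbb R$ is *coherent* [2] if it is monotone, convex and positively homogeneous, and $\sigma(f+\alpha)=\sigma(f)+\alpha$ for constants $\alpha$. It is then subadditive and satisfies $\sigma(\alpha)=\alpha$. Applying $\sigma$ to $f\le f'+w$ and to $f'\le f+w$ gives

$$
|f-f'|\le w\quad\Longrightarrow\quad|\sigma(f)-\sigma(f')|\le\sigma(w).\tag{2.1}
$$

**Definition 2.1 (Markov Risk Measures).** The one-step risk measures are *Markov and coherent* if, at time $t$ and at $x\in\mathcal D$, the risk of a function $f$ of the next state is $\sigma_{t,x}(f)=\sigma_t(f,s,q_t(x),\theta)$, where:

(a) $\sigma_{t,x}:L_p(\mathbb Q_t)\to\mathbb R$ is coherent, for a reference measure $\mathbb Q_t\in\mathcal M(\mathcal S)$;

(b) $s\mapsto\sigma_{t,(s,d(s,\theta),\theta)}(f)$ is Borel for every decision rule $d$, every $\theta$ and every bounded Borel $f$.

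The *risk envelopes* are the sets $\Phi_t\subset L_p^*(\mathbb Q_t)$ of probability densities in the dual representation [14, (4.4)]:

$$
\sigma_{t,x}(f)=\sup\{\langle f,\phi\rangle:\phi\in\Phi_t(s,q_t(x),\theta)\}.\tag{2.2}
$$

For a bounded function $u$ on $\mathcal S\times\Theta$ that is Borel in $s$, define

$$
\begin{aligned}
H_tu(x)&=c_t(x)+\gamma(\theta)\,\sigma_{t,x}(u(\cdot,\theta)),\\
B_t^du(s,\theta)&=H_tu(s,d(s,\theta),\theta),\\
B_tu(s,\theta)&=\inf_{a\in\Gamma(s,\theta)}H_tu(s,a,\theta).
\end{aligned}
$$

The factor $\gamma(\theta)$ is omitted when the horizon is finite. By (a) and (b), $B_t^du$ is again bounded and Borel in $s$. In this notation, the nested objectives of [14] are $J_T=J_{0,T}$ and $J_\infty$, where

$$
J_{t,T}(\cdot\,;\pi)=B_t^{\pi_t}\cdots B_{T-1}^{\pi_{T-1}}c_T,
\qquad
J_\infty(\cdot\,;\pi)=\lim_{N\to\infty}B^{\pi_0}\cdots B^{\pi_{N-1}}0.
$$

The last sequence is nondecreasing because $c\ge0$. The problems of minimizing these objectives are denoted by $\mathfrak P_T$ and $\mathfrak P_\infty$. Their value functions are $v_t=\inf_\pi J_{t,T}(\cdot\,;\pi)$ and $v=\inf_\pi J_\infty(\cdot\,;\pi)$. A policy is *optimal* if it attains the value at every $(s,\theta)$ and, for $\mathfrak P_T$, at every $t$.

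## 3. Main Results

### 3.1. Jointly Continuous MDPs

**Assumption 3.1 (Jointly Continuous MDP).** For every $t$:

(i) $q_t$ is setwise continuous on $\mathcal S\times\mathcal A\times\Theta$, and its values have densities in $L_p^*(\mathbb Q_t)$;

(ii) the costs, including the terminal cost, are bounded and continuous;

(iii) $\Gamma$ is continuous with compact values;

(iv) $\gamma$ is continuous and $0<\gamma\le\bar\gamma<1$.

**Theorem 3.2 ([14, Theorem 4.3]).** *Let Assumption 3.1 hold. Let the risk measures be Markov and coherent, with envelopes $\Phi_t$ continuous on $\mathcal S\times\mathcal M(\mathcal S)\times\Theta$.*

*(i) For $\mathfrak P_T$, the functions $v_0,\dots,v_T$ belong to $C_b(\mathcal S\times\Theta)$. A policy is optimal if and only if each $\pi_t$, $t<T$, is a selection of*

$$
\Gamma_t^*(s,\theta)=\operatorname*{arg\,min}_{a\in\Gamma(s,\theta)}H_tv_{t+1}(s,a,\theta).
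$$

*(ii) For $\mathfrak P_\infty$, the function $v$ belongs to $C_b(\mathcal S\times\Theta)$. A stationary policy is optimal if and only if its rule is a selection of*

$$
\Gamma^*(s,\theta)=\operatorname*{arg\,min}_{a\in\Gamma(s,\theta)}Hv(s,a,\theta).
$$

*(iii) The correspondences $\Gamma_t^*$ and $\Gamma^*$ are upper hemicontinuous with nonempty compact values. Their least elements define optimal policies $\pi_T^*$ and $\pi_\infty^*$, whose rules are Borel and lower semicontinuous on $\mathcal S\times\Theta$.*

By upper hemicontinuity, every selection in (i) or (ii) is continuous at each point where the optimal action is unique.

### 3.2. Feller MDPs

The proof uses the kernels and envelopes only to obtain the following property.

**Assumption 3.3 (Feller Property).** For every $t$ and every $f\in C_b(\mathcal S)$, the function $x\mapsto\sigma_{t,x}(f)$ is continuous on $\mathcal D$.

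**Theorem 3.4.** *Let Assumption 3.1(ii)–(iv) and Assumption 3.3 hold. Let the risk measures be as in Definition 2.1, except that the reference measure may depend on $x$. Then all conclusions of Theorem 3.2 hold.*

### 3.3. Discussion

The table compares the two proofs of Theorem 3.2. Both also minimize over compact action sets and use the discount factor as a contraction constant.

| Step | Proof in [14] | Proof here |
|---|---|---|
| Varying risk measure | Weak compactness of envelopes and Berge's theorem in $L_p^*$ | Definition of continuity, applied to two half-spaces |
| Varying continuation value | Limit theorem for integrals with varying integrand and measure | Inequality (2.1) and dominated convergence for one measure |
| Identification of the value | Dynamic programming theorems of [12] | Monotonicity and an explicit selection |

Three conventions need comment. In each case the other reading makes the statement false.

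*Upper hemicontinuity.* Section 1.4.4 of [14] attributes its definition to [1], but writes out the sequential closed-graph property. We use the definition in [1], which is the one Berge's theorem requires. On a metric domain, the two agree for closed-valued correspondences whose values lie locally in a compact metrizable set, such as norm-bounded envelopes. A closed graph alone is insufficient (Example 5.2).

*Densities.* Elements of $\Phi_t$ are densities with respect to $\mathbb Q_t$, as in Section 6.2 and Appendix B of [14]. Appendix A of [14] integrates them against $q_t$ instead. With that convention the value can be discontinuous (Example 5.3).

*Policies.* The optimal policy is called lower semicontinuous in [14], with no rule for breaking ties. Part (iii) supplies such a policy, in the ordinary sense for scalar actions and lexicographically for vector actions. Lower hemicontinuity of the set of optimal actions can fail, and a coordinatewise lower semicontinuous selection need not exist (Example 5.4).

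## 4. Proofs of Main Results

### 4.1. Proof of Theorem 3.2

We first treat a fixed function, then a function that moves with $\theta$, and then the minimization over actions.

**Lemma 4.1.** *The hypotheses of Theorem 3.2 imply Assumption 3.3.*

*Proof.* See Appendix A.

**Lemma 4.2.** *Under Assumption 3.3, the function $x=(s,a,\theta)\mapsto\sigma_{t,x}(u(\cdot,\theta))$ belongs to $C_b(\mathcal D)$ for every $u\in C_b(\mathcal S\times\Theta)$.*

*Proof.* See Appendix B.

**Lemma 4.3.** *Let Assumption 3.1(iii) hold and let $F\in C_b(\mathcal D)$. Let $m(s,\theta)$ be the minimum of $F(s,\cdot,\theta)$ over $\Gamma(s,\theta)$, and let $K(s,\theta)$ be the set of minimizers. Then $m$ is bounded and continuous, and $K$ is upper hemicontinuous with nonempty compact values. The least element $\ell(s,\theta)$ of $K(s,\theta)$ is Borel and lower semicontinuous.*

*Proof.* See Appendix C.

Together, the lemmas show that $H_tu\in C_b(\mathcal D)$ and $B_tu\in C_b(\mathcal S\times\Theta)$ whenever $u\in C_b(\mathcal S\times\Theta)$. We also use that each $B_t^d$ is monotone and that $B_t^du\ge B_tu$.

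**Case of $\mathfrak P_\infty$:** By (2.1) with constant $w$, both $B$ and $B^d$ are $\bar\gamma$-Lipschitz in the supremum norm. Hence

$$
\|B^{N+1}0-B^N0\|_\infty\le\bar\gamma^N\|c\|_\infty .
$$

The functions $B^N0$ therefore converge uniformly to some $u\in C_b(\mathcal S\times\Theta)$ with $u\ge0$ and $Bu=u$. Every policy satisfies $B^{\pi_0}\cdots B^{\pi_{N-1}}0\ge B^N0$, so $J_\infty(\cdot\,;\pi)\ge u$.

Let $d$ be any decision rule that minimizes $Hu$ pointwise; Lemma 4.3 provides one. Then $B^du=u$, and so $(B^d)^N0\le(B^d)^Nu=u$. Thus $v=u$, and the stationary policy with rule $d$ is optimal.

Conversely, suppose the stationary policy with rule $d$ is optimal. Then $(B^d)^N0\to v$, and the convergence is uniform by the same geometric estimate. Hence $B^dv=v=Bv$, which says that $d$ is a selection of $\Gamma^*$. This proves (ii).

**Case of $\mathfrak P_T$:** Set $u_T=c_T$ and $u_t=B_tu_{t+1}$. These functions lie in $C_b(\mathcal S\times\Theta)$. Backward induction gives $J_{t,T}(\cdot\,;\pi)\ge u_t$ for every policy. Equality holds for all $t$ if and only if $B_t^{\pi_t}u_{t+1}=u_t$ for all $t<T$, that is, if and only if each $\pi_t$ minimizes $H_tu_{t+1}$ pointwise. Lemma 4.3 provides such rules, so $v_t=u_t$. This proves (i).

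Part (iii) is Lemma 4.3 applied to $F=H_tv_{t+1}$ and $F=Hv$. ∎

### 4.2. Proof of Theorem 3.4

The conclusion of Lemma 4.1 is now a hypothesis. The proof of Lemma 4.2 uses the reference measure only at the point where continuity is being checked, so that measure may depend on the point. The rest of Section 4.1 is unchanged. ∎

## 5. Examples

### 5.1. A Feller Risk Measure

**Example 5.1 (Conditional Value-at-Risk).** Let $q$ be weakly continuous, with no dominating measure assumed, and let $\lambda:\Theta\to[0,1)$ be continuous. The functional

$$
\sigma_x(f)=\inf_{\eta\in\mathbb R}\Big\{\eta+\frac1{1-\lambda(\theta)}\int(f-\eta)_+\,dq(x)\Big\}
$$

is finite and coherent on $L_p(q(x))$. Restricting $\eta$ to the rationals verifies Definition 2.1(b). For $f\in C_b(\mathcal S)$, we may restrict to $|\eta|\le\|f\|_\infty$. The expression in braces is continuous in $x$, and it is Lipschitz in $\eta$ uniformly in $x$. Hence Assumption 3.3 holds and Theorem 3.4 applies. Taking $\lambda=0$ recovers the risk-neutral theorem of [7], in the form stated in [14, Theorem 3.2].

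### 5.2. Counterexamples to the Other Readings

In the following examples $T=1$, $\mathcal S=[0,1]$, and $\mathbb Q$ is Lebesgue measure. In the first two there is a single action, $c_0=0$ and $c_1(s,\theta)=1-s$.

**Example 5.2 (Closed Graph).** Let $\Theta=[0,1]$, $q=\mathbb Q$ and $\Phi(0)=\{1\}$. For $\theta>0$, let $\Phi(\theta)$ be the segment joining $1$ to $\theta^{-1}\mathbf 1_{[0,\theta]}$. The endpoints are norm continuous on $(0,1]$ and every segment contains $1$, so $\Phi$ is lower hemicontinuous.

Its graph is sequentially closed, which needs checking only at $\theta=0$. Suppose that $0<\theta_n\to0$ and that $\phi_n=1-\alpha_n+\alpha_n\theta_n^{-1}\mathbf 1_{[0,\theta_n]}$ converges weak*, with $\alpha_n\in[0,1]$. The norms of the $\phi_n$ are bounded and are at least $\alpha_n\theta_n^{-1/p}$. Thus $\alpha_n\to0$, so $\phi_n\to1$ in $L_1$ and the weak* limit is $1$.

Nevertheless, $v_0=1-\theta/2$ for $\theta>0$, while $v_0=1/2$ at $\theta=0$.

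**Example 5.3 (Densities Relative to the Kernel).** Let $\Theta=\{0\}\cup\{1/n:n\ge2\}$ and $r_n(s)=\operatorname{sign}\sin(2^n\pi s)$. At $\theta=1/n$, take the kernel $q_n=(1+r_n)\mathbb Q$ and the one-point envelope $\phi_n=1+r_1r_n$. At $\theta=0$, take $\mathbb Q$ and $1$. Then $q_n\to\mathbb Q$ setwise and $\phi_n\to1$ weak*. However, the probability measures

$$
\phi_nq_n=(1+r_1)(1+r_n)\mathbb Q
$$

converge setwise to $(1+r_1)\mathbb Q$. If envelopes were integrated against the kernel, the value would tend to $3/4$ but equal $1/2$ at $\theta=0$. In particular, the passage to the limit in the product $\phi_nq_n$ in [14, Appendix A] is not valid in general.

**Example 5.4 (Ties).** Let $\Theta=[-1,1]$, $\Gamma=\mathcal A=\{(0,1),(1,0)\}$, $q=\mathbb Q$, $\Phi=\{1\}$, $c_0=1+\theta a_1$ and $c_1=0$. The only optimal action is $(0,1)$ for $\theta>0$ and $(1,0)$ for $\theta<0$. Both are optimal at $\theta=0$, so $\Gamma_0^*$ is not lower hemicontinuous. A coordinatewise lower semicontinuous selection would need both coordinates to be at most $0$ at $\theta=0$, which is impossible.

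## 6. Conclusion

With continuous costs, action sets and discounting, parametric continuity of a risk-sensitive MDP follows from continuity of the risk of each fixed bounded continuous function. Coherence then controls the motion of the continuation value, and the remaining argument is the same as for expected costs. Continuous envelopes are one way to verify this property, and Example 5.1 shows that it can also be checked directly.

## Appendix A. Proof of Lemma 4.1

Drop the index $t$. Since $q$ is continuous, $\Psi(x)=\Phi(s,q(x),\theta)$ is a continuous correspondence on $\mathcal D$. Fix $f\in C_b(\mathcal S)$, $x\in\mathcal D$ and numbers $\alpha<\sigma_x(f)<\beta$.

By (2.2), $\Psi(x)$ meets the open half-space $\{\phi:\langle f,\phi\rangle>\alpha\}$ and lies inside the open half-space $\{\phi:\langle f,\phi\rangle<\beta\}$. By the definition of continuity, the same is true of $\Psi(x')$ for all $x'$ near $x$. For these $x'$ we have $\alpha<\sigma_{x'}(f)\le\beta$. ∎

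## Appendix B. Proof of Lemma 4.2

Drop the index $t$. The function is bounded by $\|u\|_\infty$. Fix $x=(s,a,\theta)\in\mathcal D$ and put $f=u(\cdot,\theta)$. For $r>0$, let

$$
w_r(z)=\max_{\operatorname{dist}(\theta',\theta)\le r}|u(z,\theta')-f(z)|,\qquad z\in\mathcal S.
$$

This is the maximum of a bounded continuous function over a fixed compact set, so $w_r\in C_b(\mathcal S)$. Moreover, $w_r\le2\|u\|_\infty$, and $w_r\to0$ pointwise as $r\to0$. By dominated convergence we can choose $r_n>0$ with $\|w_{r_n}\|_{L_p(\mathbb Q)}\le2^{-n}$. Then

$$
g=\sum_{n\ge1}n\,w_{r_n}\in L_p(\mathbb Q),\qquad w_{r_n}\le g/n .
$$

If $x'=(s',a',\theta')\in\mathcal D$ and $\operatorname{dist}(\theta',\theta)\le r_n$, then (2.1) gives

$$
|\sigma_{x'}(u(\cdot,\theta'))-\sigma_x(f)|\le\sigma_{x'}(w_{r_n})+|\sigma_{x'}(f)-\sigma_x(f)|.
$$

Let $x'\to x$ with $n$ fixed. By Assumption 3.3, the right side tends to $\sigma_x(w_{r_n})$, which is at most $\sigma_x(g)/n$. Since $\sigma_x(g)$ is finite and $n$ is arbitrary, the left side tends to $0$. ∎

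## Appendix C. Proof of Lemma 4.3

Write $y=(s,\theta)$ and $F(y,a)$ for $F(s,a,\theta)$. Each $K(y)$ is nonempty and compact. Minimizing the coordinates in turn gives its least element $\ell(y)$.

Let $y_n\to y$ and $a_n\in K(y_n)$. By (1.1) for $\Gamma$, pass to a subsequence with $a_n\to a\in\Gamma(y)$. Given $b\in\Gamma(y)$, let $b_n$ be a point of $\Gamma(y_n)$ nearest to $b$. Lower hemicontinuity gives $b_n\to b$, so $F(y_n,a_n)\le F(y_n,b_n)$ yields $F(y,a)\le F(y,b)$. Therefore $a\in K(y)$, and $m(y_n)\to m(y)$ along the subsequence.

This argument applies to every subsequence of the original sequence. Hence $m$ is continuous and $K$ satisfies (1.1). In particular, $(\ell(y_n))$ is bounded and its cluster points lie in $K(y)$, so $\ell$ is lower semicontinuous.

Finally, for $1\le i\le k$ and $\alpha\in\mathbb R$, property (1.1) for $K$ shows that

$$
E=\{(y,a_1,\dots,a_{i-1}):a\in K(y),\ a_i\le\alpha\}
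$$

is closed; here subscripts denote coordinates. We have $\ell_i(y)\le\alpha$ if and only if $(y,\ell_1(y),\dots,\ell_{i-1}(y))\in E$. By induction on $i$, every coordinate $\ell_i$ is Borel. ∎

## References

Where an arXiv identifier is given, statement numbers refer to the arXiv version.

[1] C. D. Aliprantis and K. C. Border, *Infinite Dimensional Analysis*, 3rd ed., Springer, 2006.

[2] P. Artzner, F. Delbaen, J.-M. Eber and D. Heath, *Coherent measures of risk*, Math. Finance, 9 (1999), pp. 203–228.

[3] N. Bäuerle and A. Glauner, *Markov decision processes with recursive risk measures*, arXiv:2010.07220.

[4] D. Blackwell, *Discounted dynamic programming*, Ann. Math. Statist., 36 (1965), pp. 226–235.

[5] Ö. Çavuş and A. Ruszczyński, *Risk-averse control of undiscounted transient Markov models*, arXiv:1203.5437.

[6] E. V. Denardo, *Contraction mappings in the theory underlying dynamic programming*, SIAM Rev., 9 (1967), pp. 165–177.

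[7] P. K. Dutta, M. K. Majumdar and R. K. Sundaram, *Parametric continuity in dynamic programming problems*, J. Econom. Dynam. Control, 18 (1994), pp. 1069–1092.

[8] A. Jamneshan, M. Kupper and J. M. Zapata, *Parameter-dependent stochastic optimal control in finite discrete time*, arXiv:1705.02374.

[9] J. S. Jordan, *The continuity of optimal dynamic decision rules*, Econometrica, 45 (1977), pp. 1365–1376.

[10] M. Nendel, *Lower semicontinuity of monotone functionals in the mixed topology on $C_b$*, arXiv:2210.09133.

[11] A. Neufeld, J. Sester and M. Šikić, *Markov decision processes under model uncertainty*, arXiv:2206.06109.

[12] A. Ruszczyński, *Risk-averse dynamic programming for Markov decision processes*, Math. Program., 125 (2010), pp. 235–261; erratum, 145 (2014), pp. 601–604.

[13] A. Ruszczyński and A. Shapiro, *Optimization of convex risk functions*, Math. Oper. Res., 31 (2006), pp. 433–452.

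[14] S. Shao, A. Gupta and W. B. Haskell, *Robustness to modeling errors in risk-sensitive Markov decision problems with Markov risk measures*, arXiv:2209.12937, 2022.
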